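# The Exact Price of Log Reductions in Off-Policy Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many additional records are needed to select and certify a policy when every logged record is reduced before storage. The order of this cost was known for one reduction on one explicit family. We prove a comparison theorem for arbitrary reductions, candidate lists and outcome models near a known baseline. If a reduction retains a fraction $\varrho$ of the Fisher information, then $(1+o(1))/\varrho$ times as many records suffice, up to a small slack in the risk, once finding a candidate costs much more than checking one. The factor is best possible, and the error terms do not involve the numbers of contexts, candidates or models. For a $p$-quantile constraint, erasing failure labels costs a factor $1/(1-p)$ and erasing success labels costs $1/p$.

Le Cam equivalence can fail in this regime. The proof transfers only an exponentially small success probability and then restores it with a second theorem, which needs no locality. That theorem shows that certification power jumps from near zero to near one within a short window of log sizes, and it determines the worst-case width of the window.

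## 1 Introduction

An operator wants to deploy a policy only if it keeps a fraction $p$ of requests, say $99\%$, within budget. The policy must be found among many candidates and then certified, using logs whose fields have been dropped, coarsened or randomized. How many extra records does such a reduction cost?

Bourigault and Bourigault (2026) answer this for weighted in-budget indicators, which hide the action behind each failure. On a one-context family with a private action for each candidate, the penalty has order $p/(1-p)$. They leave open which summaries preserve other decisions, and whether their repair by weight totals is sufficient outside that family. They also speak informally of *coverage cliffs*, without asserting a sharp transition.

Fisher information suggests a general answer. Write $u=1-p$, and let action $a$ fail in context $x$ with probability $u+h(x,a)$, where $h$ has mean zero under the logger. One record carries information

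$$
\frac{\mathbb Eh^2}{up}\ \ \text{(full log)},\qquad \frac{\mathbb Eh^2}{p}\ \ \text{(successes only)},\qquad \frac{\mathbb Eh^2}{u}\ \ \text{(failures only)}. \tag{1}
$$

The predicted prices are $1/u$ and $1/p$. For a fixed finite-dimensional problem, the central limit theorem justifies this prediction. In policy search, however, contexts may never repeat and the list may be exponentially large in the log size. One format then need not be able to simulate the other, even with the predicted number of records. We show that the prediction is nevertheless exact. The reason is that a proposed policy can be checked cheaply.

**Contributions.**

1. **The exact price of a reduction.** Retained Fisher information controls certification cost for every candidate list and every local outcome model (Theorem 1). The bound is attained (Proposition 1), and the prices in (1) hold with constant one (Corollary 1).
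2. **A cliff for arbitrary models.** Any selector with small success probability yields a valid certifier with high power at a lower-order extra cost (Theorem 2). The window is optimal, including its logarithm (Proposition 3).
3. **Sufficiency of totals.** On local models linear in the weights, two totals per candidate match the full log to first order (Corollary 2).

## 2 Setting

Requests $(X,A,Z)$ are i.i.d. Here $X$ is a context, $A$ is drawn from a known logger $\pi_0$, and $Z\in\{0,1\}$ indicates that the outcome exceeded a fixed budget. A *model* specifies the context law and $g(x,a)=\mathbb P(Z=1\mid x,a)$. Candidates $\pi_1,\ldots,\pi_K$ have weights $w_j=\pi_j/\pi_0\le W$ and risks $G_j=\mathbb E[w_jZ]$. Candidate $j$ is *safe* if $G_j\le u$.

Power is required on a finite set $\Theta$ of models. Validity is required on all models, unless stated otherwise. Neither $K$ nor $|\Theta|$ enters our upper bounds.

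A *format* is a possibly randomized map applied independently to each request before storage. The *success-only* format stores $(X,A)$ if $Z=0$ and a blank otherwise. The *failure-only* format does the reverse. When the weight vector is nonzero and determines $(X,A)$, these are the joint CDF and joint exceedance indicators of Bourigault and Bourigault. Write $P_\theta$ for the law of one stored record under model $\theta$.

**Assumption 1 (Unbiased risk estimates).** There are known functions $\psi_j$ of the stored record such that, under every model, $\mathbb E\psi_j=G_j$ and $\operatorname{Var}\psi_j\le\sigma^2\max\{1,G_j/u\}$.

For full and failure-only logs, take $\psi_j=w_jZ$ and $\sigma^2=Wu$. For success-only logs, take $\psi_j=1-w_j(1-Z)$ and $\sigma^2=W$.

**Assumption 2 (Known reference).** There is a known law $P_\circ$ such that $dP_\theta/dP_\circ=1+\ell_\theta$ and $\|\ell_\theta\|^2\le D$ for all $\theta\in\Theta$. The norm is that of $L^2(P_\circ)$.

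If the context law is known, a reference with fair-coin outcomes gives $D=1$ for every format and every outcome model. A format is *$r$-local* if, in addition, $|\ell_\theta|\le r$ for all $\theta\in\Theta$.

We distinguish finding a candidate from certifying it. Rules may be randomized. For a format $\mathcal E$, define two log sizes.

- $n_{\mathcal E}(t,s)$ is the least $n\ge1$ for which some *selector* outputs a candidate of risk at most $t$, with probability at least $s$ under every $\theta\in\Theta$.
- $N_{\mathcal E}(\delta)$ is the least log size of a *certifier*, which may return inconclusive. It must output an unsafe candidate with probability at most $\delta$ under every model. It must output a safe one with probability at least $1-\delta$ under every $\theta\in\Theta$.

Clearly $n_{\mathcal E}(u,1-\delta)\le N_{\mathcal E}(\delta)$. For a slack $\epsilon\in(0,u/2]$, put

$$
n_0=\max\{1,\sigma^2/\epsilon^2\},\qquad \Lambda=\max\{1,n_0D\}.
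$$

Thus $n_0$ is the cost of checking one candidate. The number $\Lambda$ compares the squared radius of the model family with the resolution of that check.

## 3 Certification and retained information

Say that $\mathcal F$ *retains a fraction $\varrho>0$* of $\mathcal E$ if

$$
\Big\|\sum_\theta c_\theta\ell^{\mathcal F}_\theta\Big\|^2\ \ge\ \varrho\,\Big\|\sum_\theta c_\theta\ell^{\mathcal E}_\theta\Big\|^2\qquad\text{for all }c\in\mathbb R^\Theta. \tag{2}
$$

This is the usual ordering of Fisher information. It concerns one record and does not mention the candidates. Neither format needs to be a reduction of the other, and $\varrho$ may exceed one.

**Theorem 1 (Price of a reduction).** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal E$ and $\mathcal F$ be $r$-local formats satisfying (2). Let $\mathcal F$ satisfy Assumption 1, and let $n_0,\Lambda$ refer to $\mathcal F$. If $\Lambda r^{1/6}\le c$, then for all $s,\delta\in(0,1)$,*

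$$
\sqrt{N_{\mathcal F}(\delta)}\le\big(1+C\Lambda r^{1/6}\big)\sqrt{\frac{n_{\mathcal E}(u-2\epsilon,s)}{\varrho}}+C\sqrt{n_0\log(e\Lambda)\log\frac{e\Lambda}{s\delta}}. \tag{3}
$$

The last term is negligible when the search dominates the check. The slack can also be negligible. If the family has radius of order $\gamma$ and $\sigma$ is fixed, then $\epsilon=\gamma^{1.05}$ gives $\Lambda r^{1/6}\to0$. If no risk lies in $(u-2\epsilon,u]$, the slack has no effect.

When the two sides of (2) are equal, the theorem applies in both directions.

**Corollary 1 (Exact cost of erasing labels).** *Fix $u\in(0,1)$ and $R>0$. Consider any sequence of problems, each with a known context law, whose margins $\gamma$ tend to zero. Suppose that every $\theta\in\Theta$ has a safe candidate and has no risk in $(u-\gamma,u]$. Suppose also that*

$$
|g_\theta-u|\le R\gamma,\qquad W\operatorname{Var}g_\theta(X,A)\le R\gamma^2,
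$$

*and that $\mathbb Eg_\theta(X,A)$ does not depend on $\theta$. Put $n_*=n_{\rm full}(u,1/2)$. If $\gamma^2n_*/W\to\infty$, then for all fixed $s,\delta\in(0,1)$, both $n_{\mathcal E}(u,s)$ and $N_{\mathcal E}(\delta)$ equal*

$$
(1+o(1))\,n_*\times\begin{cases}1&\text{for the full log},\\ 1/u&\text{for the success-only log},\\ 1/p&\text{for the failure-only log}.\end{cases}
$$

Candidates may share actions, be stochastic or be redundant, and many may be safe. The value of $n_*$ depends on the list, but the ratios do not. The rare-action family with $W=K\to\infty$ is one instance.

**Proposition 1 (The price is attained).** *Fix at least two actions with positive logging probabilities. Let a format $T$ keep $X$ and pass $(A,Z)$ through a fixed finite channel. Let $J$ and $J_T$ be the Fisher matrices for $g(x,\cdot)$ at $g\equiv u$, before and after the channel, and suppose that*

$$
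\varrho_T=\min_{v\ne0}\frac{v^\top J_Tv}{v^\top Jv}>0 .
$$

*Then $T$ satisfies Assumption 1 and retains a fraction $\varrho_T$ of the full log on every family with a fixed context law. Conversely, for each $\varrho'>\varrho_T$ and all small $\gamma$, there are families with margin $\gamma$ and $|g_\theta-u|=O(\gamma)$ on which*

$$
\lim_{K\to\infty}\frac{n_T(u,s)}{n_{\rm full}(u,s)}>\frac1{\varrho'}\qquad\text{for every }s\in(0,1).
$$

The worst-case price of a storage rule is therefore one generalized eigenvalue.

**A worked two-action example.** Take $M$ equally likely contexts and two uniformly logged actions $a=\pm1$. Let the models and the candidates both range over $\{\pm1\}^M$, with

$$
g_\theta(x,a)=\bar u-\gamma\theta_xa,\qquad \bar u=u+\gamma^2/2 .
$$

A candidate is safe when its correlation with $\theta$ is at least $\gamma/2$. Margins now have order $\gamma^2$, so $\Lambda\asymp r^{-2}$.

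**Proposition 2 (A condition on $\Lambda$ is necessary).** *In this example let $u\le1/10$, $0<\gamma\le u/2$ and $\epsilon=\gamma^2/20$. For all large $M$,*

$$
n_{\rm success}(u-2\epsilon,1/2)\le M,\qquad n_{\rm full}(u,1/2)>M/5 .
$$

Fisher information would predict that about $\bar uM$ full records suffice. Hence $r\to0$ alone is not enough. The example also shows that $M/5$ full records cannot simulate $M$ success-only records, however small $u$ and $r$ are. Theorem 1 therefore cannot be proved by simulating one log from the other.

## 4 Recovering power from a weak selector

The next theorem holds for arbitrary outcome models.

**Theorem 2 (Certification cliff).** *Under Assumptions 1 and 2, for all $s,\delta\in(0,1)$,*

$$
\sqrt{N_{\mathcal E}(\delta)}\le\sqrt{n_{\mathcal E}(u-\epsilon,s)}+C\sqrt b,\qquad b=n_0\log(e\Lambda)\log\frac e{s\delta}, \tag{4}
$$

*where $C$ is an absolute constant.*

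Suppose some selector succeeds $1\%$ of the time with $n\gg n_0\log(e\Lambda)$ records. Then a valid certifier succeeds $99\%$ of the time with $(1+o(1))n$ records.

Read in the other direction, (4) is a strong converse. With $n<N_{\mathcal E}(1/2)$ records, the worst-case probability of reaching risk $u-\epsilon$ is at most

$$
2e\,\exp\left\{-\frac{\big(\sqrt{N_{\mathcal E}(1/2)}-\sqrt n\big)^2}{C^2n_0\log(e\Lambda)}\right\}.
$$

> **Algorithm 1: Thin, replenish and certify.**
>
> **Setup.** Fix a selector $\Psi$ for $n$ records. Put $\eta=\min\{1/2,\sqrt{b/n}\}$, $\lambda=1/\Lambda$ and $N_1=\lceil n/(1-\eta)\rceil$. The counts $M$ and $B$ are given in Appendix B.2.
>
> **Inputs.** A search log of $N_1$ records, and $B$ holdout blocks of $\lceil16n_0\rceil$ records each.
>
> 1. Delete each search record independently with probability $\eta$.
> 2. Refill each deleted position, with probability $\lambda$, by a draw from $P_\circ$.
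> 3. If at least $n$ records remain, run $\Psi$ on the first $n$ and save its output.
> 4. Perform steps 1–3 independently $M$ times, always starting from the same search log.
> 5. Return any saved $j$ for which at least half of the block means of $\psi_j$ are at most $u-\epsilon/2$. If there is none, return **inconclusive**.

**Why the certificate is valid.** Only step 5 matters for validity, and it uses only Assumption 1. A misspecified family $\Theta$ or reference $P_\circ$ can reduce power, but cannot raise the false-certification probability above $\delta$.

**Why replenishment is sparse.** Deletion costs no model mismatch, but it cannot supply a rare record that $\Psi$ happens to need. Refilling can supply one, but it draws from the wrong law. Appendix B shows that the benefit of refilling degrades only logarithmically as $\lambda$ decreases, while the mismatch shrinks linearly.

**Proposition 3 (The window is optimal).** *There is an absolute $c>0$ with the following property. For every sufficiently small $u$, there are two-action problems with $\epsilon=u/4$, $n_0=\Lambda=32/u$ and no risk in $(u-\epsilon,u]$. For each $\delta\le1/4$ and all large $K$, they satisfy*

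$$
\sqrt{n_{\rm full}(u,1-\delta)}-\sqrt{n_{\rm full}(u,\delta)}\ \ge\ c\sqrt{n_0\log(e\Lambda)\log(1/\delta)} .
$$

**Totals instead of records.** Bourigault and Bourigault recommend storing, among other moments, the totals $\sum_iw_j(X_i,A_i)(1-Z_i)$ and $\sum_iw_j(X_i,A_i)$. They show that these moments recover one particular certificate. On local linear models, the totals compete with every rule.

**Corollary 2 (First-order sufficiency of totals).** *Suppose the context law is known and every $\theta\in\Theta$ has the form $g_\theta=u+\sum_jc_{\theta j}w_j$. Let the full log be $r$-local around $g\equiv u$, with $\Lambda r\le c$. If*

$$
\sqrt N\ge(1+C\Lambda r)\sqrt{n_{\rm full}(u-\epsilon,s)}+C\sqrt b,
$$

*then some rule that sees only these $2K$ totals of $N$ records has power $1-\delta$ on $\Theta$. It is $\delta$-valid on all models of this form with the same $r$ and $D$.*

## 5 Related work

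**Off-policy certification and storage.** Bourigault and Bourigault (2026) prove the order-$p/u$ separation and compute the corresponding two-point information ratio on their family. Corollary 1 shows that this ratio governs arbitrary lists. Wang (2026) studies the instance-optimal exponent for certifying a given policy. Lee, Zou and Kosorok (2026) ask what a data release must preserve for off-policy evaluation. Our question includes the search for the policy.

**Comparison of experiments.** Preserving every decision problem exactly requires sufficiency (Blackwell, 1953; de Heide, 2026). Fisher information gives sample-size ratios in fixed dimension through local asymptotic normality (Le Cam, 1986). Nonparametric versions use asymptotic equivalence, which needs smoothness (Grama and Nussbaum, 1998; Brown and Zhang, 1998). Condition (2) is a local form of the less-noisy order (Makur and Polyanskiy, 2018). That order compares divergences, but does not by itself transfer selection rules.

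**Channel universality.** The closest precedent for Theorem 1 is in low-rank estimation. There, mutual information depends on a weak output channel only through its Fisher information (Lesieur, Krzakala and Zdeborová, 2015; Krzakala, Xu and Zdeborová, 2016; Deshpande, Abbe and Montanari, 2017). We borrow the Lindeberg replacement method and its use on smoothed maxima (Chatterjee, 2005), together with Maurey's sampling argument (Pisier, 1981). The new conclusion concerns minimax sample size for arbitrary families and lists.

**Strong converses.** Passing from weak success to a short list goes back to the blowing-up method (Ahlswede, Gács and Körner, 1976; Ahlswede and Dueck, 1976). Liu, van Handel and Verdú (2020) sharpen that method with reverse hypercontractivity (Mossel, Oleszkiewicz and Sen, 2013). We use its entropy formulation; see Kamath (2015). The standard noise operator corresponds to $\lambda=1$ and would give $\Lambda$ in place of $\log(e\Lambda)$ in (4). Tillich and Zémor (2000) prove sharp thresholds for linear codes, and Proposition 3 uses Strassen's (1962) normal approximation. For general estimation problems, Ma, Verchand and Samworth (2024) move between confidence levels at a multiplicative cost in sample size.

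## 6 Discussion and limitations

**Practical consequences.** In the local regime, a storage rule can be priced before the candidate list is known. For a $99$th-percentile constraint, keeping only failure labels costs about $1\%$ more records. Keeping only success labels costs a factor of $100$.

**Necessity and assumptions.** Both theorems need a known reference, which in applications means access to the context law. We do not treat an unrestricted unknown context law or adaptive logging. Theorem 1 is informative when $\Lambda\ll r^{-1/6}$, and the exact price fails at $\Lambda\asymp r^{-2}$. The critical exponent remains open. We claim no exact constant at a fixed relative margin such as $\gamma=u/2$.

**Computation and evidence.** The results are information-theoretic, and no experiments are reported. Theorem 1 obtains its selector by a minimax argument, and Algorithm 1 may make very many calls. Constants have not been optimized.

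## 7 Conclusion

Near a known baseline, retained Fisher information determines the cost of reducing an off-policy log, however complex the policy search is. Two facts explain this. A change of format preserves success probabilities on an exponential scale, and certification power has a cliff steep enough to make that scale decisive.

---

# Supplement

- **Appendix A: comparison of formats.** Derives Theorem 1 from a replacement lemma and Theorem 2.
- **Appendix B: the cliff.** Proves Theorem 2, independently of Appendix A.
- **Appendix C: labels and totals.** Proves both corollaries.
- **Appendix D: sharpness and scope.** Proves the three propositions.

**Notation conventions.** Logarithms are natural and record spaces are standard Borel. The absolute constants $c,C$ may change between lines. For $a>0$, write $\|f\|_a=(\mathbb Ef^a)^{1/a}$. For a distribution $\nu$ on $\Theta$, write $\ell_\nu$ and $G_j(\nu)$ for the corresponding averages. We use the fact that a binomial variable with mean at least an integer $n$ is at least $n$ with probability at least $1/2$ (Jogdeo and Samuels, 1968).

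## A Proof of the comparison theorem

Let $n=n_{\mathcal E}(u-2\epsilon,s)$, which we may assume finite. Put $m=n/\varrho$ and $H=mD$, where $D$ refers to $\mathcal F$. By (2),

$$
n\|\ell_\theta^{\mathcal E}\|^2\le m\|\ell_\theta^{\mathcal F}\|^2\le H .
$$

Fix an integer $S\ge\max\{n,m\}$. The *padded* $\mathcal E$-log has $S$ independent slots, each holding a record with probability $n/S$ and otherwise empty. The padded $\mathcal F$-log uses probability $m/S$.

Set $\ell_\theta=0$ on empty slots. In either padded log, the likelihood ratio against the reference is then $R_\theta=\prod_{i\le S}(1+\ell_\theta(o_i))$. Write $\mathbb E_\circ^{\mathcal E}$ and $\mathbb E_\circ^{\mathcal F}$ for expectations under the two references.

Fix a prior $\Pi$ on $\Theta$ and define

$$
Y_j=\sum_\theta\Pi(\theta)\,R_\theta\,\mathbf 1\{G_j(\theta)\le u-\epsilon\}.
$$

The best average probability of reaching risk $u-\epsilon$ is $\mathbb E_\circ\max_jY_j$. We bound it below by $\mathbb E_\circ F$, where

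$$
F=\Big(\sum_j\omega_jY_j^q\Big)^{1/q}
$$

for a fixed distribution $\omega$ on candidates.

### A.1 The replacement tool

**Lemma 1.** *If $q\ge2$ and $qr\le1/10$, then for every $\omega$,*

$$
\mathbb E_\circ^{\mathcal F}F\ge e^{-Cq^2rH}\,\mathbb E_\circ^{\mathcal E}F .
$$

*Proof.* First let $v$ be a random variable with $|v|\le r$, mean $m_1$ and second moment $m_2$. Taylor's theorem gives

$$
z:=\mathbb E(1+v)^q-1=qm_1+\tfrac{q(q-1)}2m_2+O(q^3rm_2).
$$

We have $|z|\le e^{qr}-1\le1/2$ and $|z|=O(q\sqrt{m_2})$. Also $z-qm_1=O(q^2m_2)$ and $z+qm_1=O(qr)$, so $z^2=q^2m_1^2+O(q^3rm_2)$. Substitute these into

$$
(1+z)^{1/q}=1+\frac zq-\frac{q-1}{2q^2}z^2+O(|z|^3/q)
$$

to obtain

$$
\|1+v\|_q=1+m_1+\tfrac{q-1}2\operatorname{Var}v+O(q^2rm_2). \tag{5}
$$

Now change the slots from $\mathcal E$ to $\mathcal F$ one at a time. Condition on all slots except slot $i$, and let $y_j$ be $Y_j$ with that slot's factor omitted. If every $\omega_jy_j$ vanishes, then $F=0$ in both formats. Otherwise,

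$$
F=\Big(\sum_j\omega_jy_j^q\Big)^{1/q}\,\big\|1+v_\cdot(o_i)\big\|_{L^q(\tilde\omega)},\qquad \tilde\omega_j\propto\omega_jy_j^q .
$$

Each $v_j$ is a convex combination of the $\ell_\theta$, with coefficients that do not depend on slot $i$ or its format.

Apply (5) over $j\sim\tilde\omega$, and then average over slot $i$. The linear term has mean zero. With $\bar v=\sum_j\tilde\omega_jv_j$, the variances have means

$$
\frac nS\sum_j\tilde\omega_j\|v_j^{\mathcal E}-\bar v^{\mathcal E}\|^2\ \le\ \frac mS\sum_j\tilde\omega_j\|v_j^{\mathcal F}-\bar v^{\mathcal F}\|^2,
$$

by (2). Both remainders have mean $O(q^2rH/S)$.

The expected $L^q(\tilde\omega)$ norm is at least $\mathbb E(1+\bar v)=1$. Its value under $\mathcal E$ is therefore at most $1+Cq^2rH/S$ times its value under $\mathcal F$. Multiplying over the $S$ slots proves the lemma. ∎

### A.2 A prior that removes the list size

A uniform $\omega$ would introduce $\log K$. We instead construct $\omega$ from the geometry of the risks. Discard candidates that are safe under no $\theta\in\Theta$.

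Each remaining $j$ has $\operatorname{Var}_\theta\psi_j\le\sigma^2$ for some $\theta$. Since $r\le1/2$, we have $P_\circ\le2P_\theta$, and so $\operatorname{Var}_\circ\psi_j\le2\sigma^2$. Cauchy–Schwarz gives

$$
|G_j(\nu)-G_j(\nu')|\le\sqrt2\,\sigma\,\|\ell_\nu^{\mathcal F}-\ell_{\nu'}^{\mathcal F}\|. \tag{6}
$$

Since $\sigma^2D\le\Lambda\epsilon^2$, each $G_j$ varies by at most $3\epsilon\sqrt\Lambda$ on $\Theta$.

Put $k=\lceil64\Lambda\rceil$. For a $k$-tuple of models with empirical distribution $\hat\nu$, let $\hat\jmath$ be the first minimizer of $G_j(\hat\nu)$. Let $\omega$ be the law of $\hat\jmath$ under $\Pi^{\otimes k}$.

**Lemma 2.** *For this $\omega$ and every $q\ge k$,*

$$
\log\mathbb E_\circ^{\mathcal E}F\ge-\frac{kH}q-C\log\frac{e\Lambda}s .
$$

*Proof.* **A posterior with bounded density.** Run the given selector on the first $n$ records of the padded $\mathcal E$-log, with an arbitrary output if there are fewer. Its output $\Psi$ has risk at most $u-2\epsilon$ with probability at least $s/2$.

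Since $\mathbb E_\theta R_\theta\le(1+H/S)^S\le e^H$, Markov's inequality gives $\mathbb P_\theta(R_\theta>4e^H/s)\le s/4$. Define

$$
U=\sum_\theta\Pi(\theta)R_\theta\,\mathbf 1\{G_\Psi(\theta)\le u-2\epsilon,\ R_\theta\le4e^H/s\}.
$$

Including the selector's randomness in the expectation, we have $\mathbb E_\circ U\ge s/4$. Hence

$$
\mathbb E_\circ\big[U\,\mathbf 1\{U\ge s/8\}\big]\ge s/8. \tag{7}
$$

Fix an outcome with $U\ge s/8$, and normalize the summands of $U$ to a distribution $\nu$. Then $\nu\le(32e^H/s^2)\Pi$ and $G_\Psi(\nu)\le u-2\epsilon$.

**Sampling the posterior.** Under $\nu^{\otimes k}$, we have $\mathbb E\|\ell^{\mathcal F}_{\hat\nu}-\ell^{\mathcal F}_\nu\|^2\le D/k$. With probability at least $1/2$, the squared norm is at most $2D/k$. In that case (6) gives $|G_j(\hat\nu)-G_j(\nu)|\le\epsilon/4$ for every $j$, and therefore $G_{\hat\jmath}(\nu)\le u-3\epsilon/2$.

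Let $a=\nu\{G_{\hat\jmath}\le u-\epsilon\}$. If $a<1$, the bound on the variation of $G_{\hat\jmath}$ implies

$$
G_{\hat\jmath}(\nu)\ge u-\epsilon-3a\epsilon\sqrt\Lambda .
$$

In all cases $a\ge1/(6\sqrt\Lambda)$, so $Y_{\hat\jmath}\ge U/(6\sqrt\Lambda)$.

**Returning to the prior.** The tuples just described have $\Pi^{\otimes k}$-probability at least $\frac12(s^2e^{-H}/32)^k$. Consequently,

$$
F\ge\frac U{6\sqrt\Lambda}\Big[\tfrac12\big(s^2e^{-H}/32\big)^k\Big]^{1/q}\qquad\text{when }U\ge s/8.
$$

Take expectations, and use (7) and $k/q\le1$. ∎

### A.3 Proof of Theorem 1

Choose $q=(k/r)^{1/3}$. For small enough $c$, the hypothesis $\Lambda r^{1/6}\le c$ gives $q\ge k$ and $qr\le1/10$. Both $k/q$ and $q^2r$ equal $k^{2/3}r^{1/3}$. Lemmas 1 and 2 yield

$$
\mathbb E_\circ^{\mathcal F}\max_jY_j\ge e^{-L},\qquad L=C\Lambda^{2/3}r^{1/3}H+C\log(e\Lambda/s).
$$

This holds for every prior $\Pi$. The vectors of success probabilities of randomized selectors form a convex subset of $[0,1]^\Theta$. Apply the minimax theorem to its closure. This gives one selector for the padded $\mathcal F$-log that reaches risk $u-\epsilon$ with probability at least $e^{-L}/2$ under every $\theta$.

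By Bernstein's inequality, the number of filled slots exceeds $(\sqrt m+C\sqrt L)^2$ with probability at most $e^{-L}/4$. Filling the slots from a log of fixed size therefore gives

$$
\sqrt{n_{\mathcal F}(u-\epsilon,e^{-L}/4)}\le\sqrt m+C\sqrt L .
$$

Theorem 2 now implies

$$
\sqrt{N_{\mathcal F}(\delta)}\le\sqrt m+C\sqrt{n_0\log(e\Lambda)\,\big(L+\log(e/\delta)\big)} .
$$

Finally, $n_0H\le\Lambda m$ and $\Lambda^{5/3}\log(e\Lambda)\le C\Lambda^2$. The first term of $L$ thus contributes at most $C\Lambda r^{1/6}\sqrt m$. This proves (3). ∎

## B Proof of the cliff theorem

### B.1 Reverse hypercontractivity with sparse replenishment

**Lemma 3.** *Let $0<\eta\le1/2$, $0<\lambda\le1$ and $\kappa=216\log(e/\lambda)/\eta$. Let $O$ consist of $N$ i.i.d. records from any law $P$. Obtain $O'$ by replacing each record independently, with probability $\eta$, by a draw from $Q=\lambda P+(1-\lambda)\delta_\varnothing$, where $\varnothing$ is an empty slot. Then all $[0,1]$-valued $f_1,f_2$ satisfy*

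$$
\mathbb E[f_1(O)f_2(O')]\ge\big(\mathbb Ef_1(O)\,\mathbb Ef_2(O')\big)^\kappa .
$$

*Proof.* Write $d(x\|y)=x\log(x/y)-x+y$. We use the elementary bounds

$$
\frac{(x-y)^2}{2\max\{x,y\}}\le d(x\|y)\le\frac{(x-y)^2}y,\qquad d(x\|y')\le d(x\|y)+x\log\frac y{y'}\quad(y'\le y). \tag{8}
$$

**A scalar inequality.** Put $y_0=1-\eta+\eta\lambda$. For $x,y\ge0$, let $E=d(x\|1)+d(y\|y_0)$. We claim that some $z\in[0,\min\{x,y\}]$ satisfies

$$
d(z\|1-\eta)+d(x-z\|\eta)+d(y-z\|\eta\lambda)\le\kappa E. \tag{9}
$$

Let $\Delta=|x-1|+|y-y_0|$. By (8),

$$
E\ge\frac{\Delta^2}{4(1+\Delta)}\ge\frac{\min\{\Delta,\Delta^2\}}8 .
$$

- If $\Delta\le\eta/2$, take $z=y-\eta\lambda$. Then $z$ is within $\Delta$ of $1-\eta$, and $x-z$ is within $\Delta$ of $\eta$, so both are nonnegative. The third term vanishes, and the left side of (9) is at most $2\Delta^2/\eta$.
- If $\eta/2<\Delta\le1$, take $z=\min\{x,y\}$. Each of $|z-(1-\eta)|$, $x-z$, $y-z$ and $\eta$ is at most $3\Delta$. By (8), the left side is at most
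$$
27\Delta^2/\eta+3\Delta\log(1/\lambda)\le27\Delta^2\log(e/\lambda)/\eta .
$$
- If $\Delta>1$, take $z=0$. Since $x+y\le3\Delta$, the left side is at most
$$
1+E+3\Delta\log\frac1{\eta\lambda}\le E+4\Delta\log(e/\lambda)/\eta .
$$

In each case (9) follows.

**One record.** Let $N=1$ and $a=1/\kappa$, and suppose $f_1,f_2$ are bounded away from zero. Let $P'=(1-\eta)P+\eta Q$ be the law of $O'$. Define probability measures $\mu_1\propto f_1^aP$ and $\mu_2\propto f_2^aP'$.

Let $x(o)$ be the density of $\mu_1$ with respect to $P$, and let $y(o)$ be that of the nonempty part of $\mu_2$. Choose $z(o)$ as in (9). The measures $\mu_1-zP$ and $\mu_2-zP$ have a common mass $w$.

Couple $\mu_1$ and $\mu_2$ as follows. Place $zP$ on the diagonal and mark it "kept". Place $(\mu_1-zP)\otimes(\mu_2-zP)/w$ on pairs marked "replaced", omitting this part if $w=0$. Call this law $\Gamma'$, and let $\Gamma$ be the true marked law of $(O,O')$. Expanding the logarithms gives

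$$
\begin{aligned}
\mathrm{KL}(\Gamma'\|\Gamma)={}&\int\big[d(z\|1-\eta)+d(x-z\|\eta)+d(y-z\|\eta\lambda)\big]\,dP\\
&+d\big(\mu_2(\varnothing)\,\|\,\eta(1-\lambda)\big)-d(w\|\eta)\\
\le{}&\kappa\big[\mathrm{KL}(\mu_1\|P)+\mathrm{KL}(\mu_2\|P')\big].
\end{aligned}
$$

By the definition of $\mu_1$, we have $\int\log f_1\,d\mu_1=\log\|f_1\|_a+\kappa\,\mathrm{KL}(\mu_1\|P)$, and likewise for $f_2$. The Gibbs variational inequality therefore gives

$$
\log\mathbb E[f_1f_2]\ge\mathbb E_{\Gamma'}\log(f_1f_2)-\mathrm{KL}(\Gamma'\|\Gamma)\ge\log\big(\|f_1\|_a\|f_2\|_a\big).
$$

**Many records.** Condition on the first $N-1$ pairs and apply the one-record inequality to the last pair. This replaces each function by its $L^a$ norm in the last coordinate. Induction gives $\mathbb E[f_1f_2]\ge\|f_1\|_a\|f_2\|_a$ for all $N$.

A limit removes the positivity assumption. Since $a\le1$, every $[0,1]$-valued $f$ has $\|f\|_a\ge(\mathbb Ef)^\kappa$. ∎

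### B.2 Proof of Theorem 2

Let $\Psi$ attain $n=n_{\mathcal E}(u-\epsilon,s)$. In Algorithm 1, with $\kappa$ as in Lemma 3, set

$$
\xi=(s\delta/6)^{2\kappa}e^{-N_1\eta\lambda D},\qquad M=\lceil\xi^{-1}\log(3/\delta)\rceil,\qquad B=\lceil8\log(3M/\delta)\rceil .
$$

**The list contains a good candidate.** Fix $\theta\in\Theta$. Call a trial successful if it saves a candidate of risk at most $u-\epsilon$. First consider an *ideal* trial, which refills from $P_\theta$.

Its nonempty records are i.i.d. from $P_\theta$, and there are at least $n$ of them with probability at least $1/2$. It therefore succeeds with probability at least $s/2$.

Call a search log bad if the ideal trial's conditional success probability is below $(s\delta/6)^\kappa$. Apply Lemma 3 with $f_1$ the indicator of a bad log and $f_2$ the success probability given the modified log. If bad logs had probability at least $\delta/3$, the lemma would give $\mathbb E[f_1f_2]\ge(s\delta/6)^\kappa$. This contradicts their definition.

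Now fix a log that is not bad. The likelihood ratio of the ideal trial's randomness to the actual trial's randomness has second moment at most $(1+\eta\lambda D)^{N_1}$. By Cauchy–Schwarz, an actual trial succeeds with probability at least $\xi$. All $M$ trials fail with probability at most $\delta/3$.

**The holdout separates the candidates.** If $G_j\le u-\epsilon$, Chebyshev's inequality shows that a block mean exceeds $u-\epsilon/2$ with probability at most $1/4$. If $G_j=u+t$ with $t>0$, a block mean is at most $u-\epsilon/2$ with probability at most

$$
\frac{\sigma^2(1+t/u)}{16n_0(t+\epsilon/2)^2}\le\frac14 .
$$

By Hoeffding's inequality, the vote errs in either case with probability at most $e^{-B/8}\le\delta/(3M)$. The holdout is independent of the list. A union bound proves validity under every model, and power $1-\delta$ on $\Theta$.

**Log size.** We have $N_1\le n+2\eta n+1$ and $\lambda D\le1/n_0$. The holdout size is therefore at most

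$$
Cn_0\Big(\kappa\log\frac e{s\delta}+\frac{\eta N_1}{n_0}\Big)\le C\Big(\frac b\eta+\eta n\Big).
$$

Our choice of $\eta$ gives $\eta n\le\sqrt{nb}$ and $b/\eta\le\sqrt{nb}+2b$. The total is at most $n+C(\sqrt{nb}+b)$, which proves (4). ∎

## C Labels and totals

### C.1 Proof of Corollary 1

Let $\bar u$ be the common failure rate, so that $\bar u\to u$. Put $\bar p=1-\bar u$ and $h_\theta=g_\theta-\bar u$, and use the reference $g\equiv\bar u$.

In the full log, $\ell_\theta$ equals $h_\theta/\bar u$ on failures and $-h_\theta/\bar p$ on successes. In either reduced format it is unchanged on retained records. It is zero on blanks, because $\mathbb Eh_\theta=0$. Thus (1) holds with $\bar u,\bar p$ for every linear combination of the $h_\theta$. The three information forms are proportional, with ratios $\varrho_{\mathcal E}=1,\bar u,\bar p$.

Take $\epsilon=\gamma/2$. In every format,

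$$
r=O(\gamma),\qquad D=O(\gamma^2/W),\qquad n_0=O(W/\gamma^2)=o(n_*),\qquad \Lambda=O(1).
$$

The gap in the risks gives $n_{\mathcal E}(u-2\epsilon,s)=n_{\mathcal E}(u,s)$. For every ordered pair of formats, Theorem 1 now yields

$$
\sqrt{\varrho_{\mathcal F}\,n_{\mathcal F}(u,1-\delta)}\le\sqrt{\varrho_{\mathcal F}N_{\mathcal F}(\delta)}\le(1+o(1))\sqrt{\varrho_{\mathcal E}\,n_{\mathcal E}(u,s)}+o(\sqrt{n_*}).
$$

For the upper bounds, take $\mathcal E$ to be the full log and $s=1/2$. For the lower bounds, take $\mathcal F$ to be the full log and $\delta=1/2$. ∎

### C.2 Proof of Corollary 2

Here $\ell_\theta=\sum_jc_{\theta j}\{pw_j-w_j(1-Z)\}/(up)$. The totals are therefore exactly sufficient for the exponential family $\tilde P_\theta\propto e^{\ell_\theta}P_\circ$.

Taylor expansion gives $d\tilde P_\theta/dP_\theta=1+O(\ell_\theta^2+\|\ell_\theta\|^2)$. Both $\chi^2$ divergences between these laws are thus at most $C_0r^2D$, for an absolute constant $C_0$. Put $a=C_0Nr^2D$. By Cauchy–Schwarz, an event of probability $t$ under either $N$-record law has probability at most $\sqrt{te^a}$ under the other.

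Apply Theorem 2 with error $\delta^4e^{-3a}$. Since $n_0\log(e\Lambda)\,a\le C_0\Lambda^2r^2N$, its certifier needs at most $N$ records under the stated condition.

Given only the totals, draw a log from its conditional law under $P_\circ^{\otimes N}$ and run this certifier on it. The original certifier errs with probability at most $\delta^2e^{-a}$ under $\tilde P_\theta$, with safety still judged by $G_j(\theta)$. By sufficiency, the new rule has the same error under $\tilde P_\theta$. Its error under $P_\theta$ is therefore at most $\delta$. The argument applies both to false certification and to failure to certify. ∎

## D Sharpness and scope

### D.1 Families with independent context coordinates

The following is the random-coding form of Strassen's approximation.

**Lemma 4.** *Let the context have i.i.d. finite-valued coordinates $X^1,\ldots,X^K$. Under model $\theta\in\{1,\ldots,K\}$, suppose candidate $\theta$ is uniquely safe. Let the stored record be the context together with a symbol $O\sim Q(\cdot\mid X^\theta)$ from a fixed finite channel. Write $\bar Q$ for the marginal law of $O$. Suppose $\log\{Q(O\mid X^\theta)/\bar Q(O)\}$ has mean $I>0$ and variance $V>0$. Then, as $K\to\infty$,*

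$$
n(u,s)=\frac{\log K}I+\big(\Phi^{-1}(s)+o(1)\big)\sqrt{\frac{V\log K}{I^3}},
$$

*where $\Phi$ is the standard normal CDF.*

*Proof.* Let $R_j$ be the likelihood ratio of model $j$ against independent symbols with law $\bar Q$, and put $t=\log K$. Every selector satisfies

$$
\frac1K\sum_\theta\mathbb P_\theta(\Psi=\theta,\ R_\theta\le K/t)\le\frac1t .
$$

Its worst-case success probability is thus at most $\mathbb P_\theta(R_\theta>K/t)+1/t$.

For $j\ne\theta$, independence gives $\mathbb E_\theta R_j=1$. By Markov's inequality and a union bound, maximum likelihood succeeds with probability at least $\mathbb P_\theta(R_\theta>Kt)-1/t$. Apply the central limit theorem to $\log R_\theta$ in both bounds. ∎

### D.2 Proof of Proposition 1

The channel output law is affine in $g(x,\cdot)$. With $h=g-u$, it can be written as $Q_0(o)\{1+h(x,\cdot)^\top S(o)\}$, where $\mathbb E_{Q_0}S=0$ and $\mathbb E_{Q_0}SS^\top=J_T$.

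The information form is therefore $\mathbb E_X[h^\top J_Th]$, which gives (2). The bounded function $\psi_j=u+\pi_j(\cdot\mid X)^\top J_T^{-1}S(O)$ is unbiased under every model, which gives Assumption 1.

For the converse, choose a nonconstant $v$ with $v^\top J_Tv<\varrho'v^\top Jv$. Such a vector exists because nonconstant vectors are dense. Scale it so that $v(a_-)-v(a_+)=4$ for two actions $a_\pm$.

Let the context coordinates be uniform signs, let candidate $j$ play $a_{X^j}$, and set

$$
g_\theta(x,a)=u+\gamma+\gamma x^\theta v(a).
$$

Candidate $\theta$ has risk $u-\gamma$, and every other candidate has risk $u+\gamma$.

In Lemma 4, Taylor expansion gives $I=\frac12\gamma^2v^\top J_Tv+O(\gamma^3)$ and $V=\gamma^2v^\top J_Tv+O(\gamma^3)$. The same formulas hold with $J$ for the full log. The limiting ratio of log sizes is $v^\top Jv/v^\top J_Tv+O(\gamma)$. ∎

### D.3 Proof of Proposition 2

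Candidate $\pi$ has risk $\bar u-\gamma\langle\pi,\theta\rangle/M$. Put $\bar p=1-\bar u$.

**Success-only log.** With $M$ records, choose in each context the action of its first success, or a random action if there is none. The action of a success has correlation $\gamma/\bar p$ with $\theta_x$. By bounded differences, $\langle\pi,\theta\rangle/M$ converges in probability, uniformly in $\theta$, to

$$
\gamma\,\frac{1-e^{-\bar p}}{\bar p}>0.6\gamma .
$$

The risk is therefore at most $u-\gamma^2/10=u-2\epsilon$ with probability tending to one.

**Full log.** Give $\theta$ the uniform prior and take at most $M/5$ records. Flipping $\theta_x$ changes the law of one record by $2\gamma/M$ in total variation. The posterior means $m_x$ of the $\theta_x$ therefore satisfy $\mathbb E|m_x|\le2\gamma/5$.

Changing one record affects at most two posterior means. By bounded differences and symmetry in $\theta$, we get $M^{-1}\sum_x|m_x|\le2\gamma/5+o_{\mathbb P}(1)$.

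The coordinates of $\theta$ are independent given the log. Every selector thus has correlation at most $2\gamma/5+o_{\mathbb P}(1)$. Safety requires correlation $\gamma/2$, so the average success probability tends to zero. ∎

### D.4 Proof of Proposition 3

Log two actions uniformly and put $\zeta=u/\log(1/u)$, which is at most $u/4$ for small $u$. Each context coordinate $X^j$ consists of a uniform action $a_j$ and an independent Bernoulli($\zeta$) flag. Candidate $j$ plays $a_j$.

Under model $\theta$, the request fails surely if flag $\theta$ is raised. Otherwise it fails with probability $u/2$ when $A=a_\theta$, and with probability $2u$ when $A\ne a_\theta$.

Candidate $\theta$ has risk at most $3u/4$. Every other candidate has risk $\bar u=\zeta+(1-\zeta)5u/4>u$, which is also the logger's failure rate. Taking $\sigma^2=2u$, $\epsilon=u/4$ and $D=1$ gives $n_0=\Lambda=32/u$.

For small $u$, the quantities in Lemma 4 satisfy

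$$
I\le Cu+\zeta\log(1/\bar u)\le Cu,\qquad V\ge\zeta\log^2(1/\bar u)-I^2\ge cu\log(1/u).
$$

That lemma gives

$$
\sqrt{n_{\rm full}(u,1-\delta)}-\sqrt{n_{\rm full}(u,\delta)}\ \longrightarrow\ \Phi^{-1}(1-\delta)\,\frac{\sqrt V}{I}.
$$

For $\delta\le1/4$, we have $\Phi^{-1}(1-\delta)\ge c\sqrt{\log(1/\delta)}$. Also $V/I^2\ge c\log(1/u)/u\ge c\,n_0\log(e\Lambda)$. This proves the proposition. ∎
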